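# A derivation of the notion of probability from independence and place selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Mises assumed that relative frequencies converge, and algorithmic randomness starts from a given measure. We show that, for a finite set of at least two outcomes, both can be derived from qualitative conditions, with Baire category as the only alternative. We study a relation "$\alpha$ is a collective relative to the oracle $Z$" under five axioms: collectives exist relative to every oracle, the relation is monotone under Turing reducibility, every outcome occurs, place selections computable from the oracle preserve collectives, and independence is symmetric. We prove that either every collective is weakly 1-generic, or every collective has positive limiting frequencies which are invariant under these selections. If, in addition, the interleaving of independent collectives is a collective, then either every collective is 1-generic, or there is a single finite probability space $P$, not necessarily computable, for which every collective is Martin-Löf random relative to its oracle. Consequently, the maximal non-generic models of the six axioms correspond one-to-one to the finite probability spaces of full support.

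## 1. Introduction

Tadaki [18] proposed an operational meaning for a finite probability space $P$. His thesis is that infinitely repeated trials described by $P$ produce an *ensemble*, that is, a sequence which is Martin-Löf random for the Bernoulli measure of $P$. He supported it by proving that ensembles have the properties expected of repeated trials. They obey the law of large numbers, they are closed under place selection, and, for computable $P$, their independence is governed by van Lambalgen's Theorem.

In that approach $P$ is given in advance. To see what this leaves open, consider a die about which we have no numerical information. We may still believe that every face turns up, that a new series of throws can always be made, and that deciding beforehand which throws to record does not change the nature of a series. We may also believe that if a second series is independent of a first, then the first is independent of the second.

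> **Question:** Do such beliefs force the faces to have probabilities? If so, do they force the sequence of throws to be an ensemble?

We formalize these beliefs by means of Turing oracles. Generic sequences satisfy them, and we prove that genericity is the only obstruction to the existence of probabilities. Under one further axiom, which allows two independent series to be interleaved, it is also the only obstruction to Tadaki's thesis.

### 1.1. Historical background

Von Mises [12] defined a collective by two requirements: relative frequencies converge, and admissible place selections do not change their limits. Church [2] took the admissible selections to be the computable ones. Ville [19] showed that such a collective may violate the law of the iterated logarithm. Martin-Löf [10] avoided this defect by requiring a sequence to avoid all effective null sets of a given measure. Liu and Meng [9] recently showed that even computable non-monotonic betting defines a weaker notion than his.

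Van Lambalgen [8] proposed to treat relative randomness as a primitive independence relation. His axioms include existence, monotonicity, and a Steinitz exchange principle, and three of our axioms are versions of these. His product theorem holds for Martin-Löf randomness and also for genericity [20], but with the usual relativization it fails for Schnorr randomness and computable randomness [21]. Rute [16] characterized Martin-Löf randomness by its behavior under measure-preserving maps, so that a measure is again part of the hypothesis.

The closest earlier result which derives a measure comes from set theory. Building on Shelah [17], Farah and Zapletal [4] proved that a suitably definable ccc $\sigma$-ideal with the Fubini property yields either the Cohen algebra or the measure algebra. Our theorems have a similar form, but they assume no definability and no chain condition. Their conclusions concern individual sequences, and they identify the measure as a Bernoulli measure and the level of randomness as Martin-Löf's.

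### 1.2. Contribution of the paper

We define a *system of collectives* by five axioms which mention no measure, frequency, or real number. Theorem 2 states that either all collectives of a system are weakly 1-generic, or all of them satisfy both requirements of von Mises and Church. Thus a single non-generic collective forces the convergence of frequencies throughout the system.

Theorem 3 treats systems which are also closed under interleaving. In the non-generic case such a system determines one probability space $P$, and all its collectives are ensembles for $P$. No stronger randomness follows, since the ensembles for $P$ satisfy all the axioms.

The proofs exploit one observation: by the symmetry of independence, a place selection controlled by an independent key cannot reveal the key. We use several ideas from earlier work. The division into a bounded and an unbounded case follows [17, 4], and the passage from infinitely many correct guesses to category goes back to Bartoszyński [1]. Our use of expanders is modeled on uniqueness proofs for invariant means [15]. The comparison of two detection times comes from Merkle, Miller, Nies, Reimann, and Stephan [11]. The choice of a random scale in the sampling lemma is Drucker's [3]; see also [14].

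### 1.3. Organization of the paper

Section 2 fixes notation, and Section 3 gives the axioms and the main theorems. Section 4 treats the generic case. In the remaining case we obtain random oracles in Section 5, the law of large numbers in Section 6, and Martin-Löf randomness in Section 7. Section 8 verifies the models, and Section 9 lists open questions.

## 2. Preliminaries

### 2.1. Basic notation and definitions

Throughout, $\Omega$ is a finite set with $\#\Omega\ge2$, and $a$ is a fixed element of it. We write $\Omega^*$ and $\Omega^\infty$ for the finite and infinite sequences over $\Omega$. The $n$th symbol of $\alpha$ is $\alpha(n)$, and its prefix of length $n$ is $\alpha{\restriction}n$. Deleting the first symbol gives $\alpha^-$. We put
$$\alpha\oplus\beta=\alpha(1)\beta(1)\alpha(2)\beta(2)\cdots,$$
also for finite strings of equal length. For $U\subset\Omega^*$, the set of infinite sequences with a prefix in $U$ is $[U]$.

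The set of probability vectors on $\Omega$, or *finite probability spaces*, is $\mathbb P(\Omega)$. It carries the $\ell^1$ norm $\|\cdot\|$. We call $P$ *positive* if $P(b)>0$ for all $b$. A *box* is a subset of $\mathbb P(\Omega)$ defined by strict rational bounds on the coordinates. The vector of relative frequencies in a nonempty string $\sigma$ is $\operatorname{fr}(\sigma)$. A sequence $\alpha$ has *limiting frequencies* $P$ if $\operatorname{fr}(\alpha{\restriction}n)\to P$.

If $b$ occurs infinitely often in $\xi$, cut $\xi$ into pieces immediately after each occurrence. The length of the $k$th piece is the *waiting time* $r_b(\xi,k)$.

### 2.2. Computability

An *oracle* is an infinite sequence of finite objects. A tuple of oracles is identified with its join, and $\emptyset$ denotes a computable oracle. A sequence of sets is *$Z$-computable* if membership is uniformly decidable from $Z$. Finite sets are given by explicit lists.

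A total function $f\colon\Omega^*\to\{\mathrm{YES},\mathrm{NO}\}$ selects from $\alpha$ the symbols $\alpha(n+1)$ with $f(\alpha{\restriction}n)=\mathrm{YES}$. We say that $\beta$ is *$Z$-selected from* $\alpha$ if $\beta$ is infinite and is selected by a total $Z$-computable $f$.

Every $Z$-r.e. set $U\subset\Omega^*$ can be replaced uniformly, without changing $[U]$, by a $Z$-decidable set closed under extension. Namely, take the strings $\tau$ with a prefix enumerated into $U$ within $|\tau|$ steps. We call this the *normal form* of $U$.

### 2.3. Randomness and genericity

Let $\lambda_P$ be the Bernoulli measure of $P$. A *Martin-Löf $P$-test relative to $Z$* is a uniformly $Z$-r.e. sequence of sets $C_n\subset\Omega^*$ with $\lambda_P([C_n])<2^{-n}$. The set $\mathrm{ML}_P(Z)$ consists of the sequences outside $\bigcap_n[C_n]$ for every such test. As in [18], $P$ need not be computable, and tests are not given access to $P$.

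A set of strings is *dense* if every string has an extension in it. A sequence $\alpha$ is *weakly 1-generic relative to $Z$* if $\alpha\in[U]$ for every dense $Z$-r.e. set $U$. It is *1-generic relative to $Z$* if, for every $Z$-r.e. set $U$, either $\alpha\in[U]$ or some prefix of $\alpha$ has no extension in $U$. In a weakly 1-generic sequence, the frequency of each symbol has lower limit $0$ and upper limit $1$.

## 3. Systems of collectives

### 3.1. The axioms and the main theorems

**Definition 1.** A *system of collectives* assigns a set $\mathcal K(Z)\subset\Omega^\infty$ to every oracle $Z$, subject to the following conditions.

- **(C1) Existence.** $\mathcal K(Z)\neq\emptyset$.
- **(C2) Monotonicity.** If $Z\le_TW$, then $\mathcal K(W)\subset\mathcal K(Z)$.
- **(C3) Occurrence.** Every member of $\mathcal K(Z)$ contains every symbol of $\Omega$.
- **(C4) Place selection.** A sequence $Z$-selected from a member of $\mathcal K(Z)$ belongs to $\mathcal K(Z)$.
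- **(C5) Exchange.** If $\beta\in\mathcal K(Z)$ and $\alpha\in\mathcal K(Z,\beta)$, then $\beta\in\mathcal K(Z,\alpha)$.

The members of these sets are called *collectives*. The system is *closed under combination* if it also satisfies:

- **(C6) Combination.** If $\beta\in\mathcal K(Z)$ and $\alpha\in\mathcal K(Z,\beta)$, then $\alpha\oplus\beta\in\mathcal K(Z)$.

We use (C1) and (C2) without comment. Given (C2) and (C4), both (C5) and (C6) follow from the statement of van Lambalgen's Theorem,
$$\alpha\oplus\beta\in\mathcal K(Z)\iff \beta\in\mathcal K(Z)\ \text{ and }\ \alpha\in\mathcal K(Z,\beta).\tag{1}$$
For (C5), apply (1) a second time to $(\alpha\oplus\beta)^-=\beta\oplus\alpha^-$.

**Theorem 2 (Existence of frequencies).** *Every system of collectives $\mathcal K$ satisfies exactly one of the following.*

(a) *For every $Z$, every $\alpha\in\mathcal K(Z)$ has positive limiting frequencies, and every sequence $Z$-selected from $\alpha$ has the same limiting frequencies.*

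(b) *For every $Z$, every $\alpha\in\mathcal K(Z)$ is weakly 1-generic relative to $Z$.*

**Theorem 3 (Collectives are ensembles or generic).** *Let $\mathcal K$ be a system of collectives closed under combination. In case* (a) *there is a unique positive $P\in\mathbb P(\Omega)$ such that $\mathcal K(Z)\subset\mathrm{ML}_P(Z)$ for all $Z$. In case* (b) *every $\alpha\in\mathcal K(Z)$ is 1-generic relative to $Z$.*

The converse is assembled from known results in Section 8.

**Proposition 4.** *For every positive $P$, the assignment $\mathrm{ML}_P$ is a system of collectives closed under combination. There is also such a system in case* (b).

Sequences random for different $P$ have different limiting frequencies, so we obtain a description of probability spaces in which no numbers appear.

**Corollary 5.** *Consider the systems closed under combination which contain at least one sequence that is not weakly 1-generic. Under inclusion, the maximal ones are exactly the systems $\mathrm{ML}_P$ with $P$ positive. Each of the others is contained in exactly one of these.*

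### 3.2. Selection cannot reveal a key

Until Section 8, $\mathcal K$ is a fixed system of collectives. We assume (C6) only where stated.

**Lemma 6.** *Every finite string occurs infinitely often in every collective. If $\kappa\in\mathcal K(Z)$, then every symbol occurs infinitely often in $\kappa$ on each infinite $Z$-computable set of positions.*

*Proof.* Suffixes of collectives are collectives by (C4), so every symbol occurs infinitely often by (C3). The second assertion now follows from (C4). If $w$ occurs infinitely often, the symbols following its occurrences form a collective. Hence $wb$ occurs infinitely often for every $b$. ∎

**Lemma 7 (Secrecy).** *Let $\xi\in\mathcal K(Z)$ and $\kappa\in\mathcal K(Z,\xi)$. If $\omega$ is $(Z,\kappa)$-selected from $\xi$, then $\kappa\in\mathcal K(Z,\omega)$.*

*Proof.* By (C5), $\xi\in\mathcal K(Z,\kappa)$. By (C4), $\omega\in\mathcal K(Z,\kappa)$. Since $\kappa\in\mathcal K(Z)$, a second use of (C5) gives the result. ∎

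**Definition 8.** A *$Z$-switch* on $\xi$ reads $\xi$ from left to right, cuts it into finite blocks $B_1,B_2,\dots$, and picks two nonempty, possibly overlapping subsequences $u_k,v_k$ of each $B_k$. We require the following.

1. Each decision to end a block, or to put the next symbol into $u_k$ or $v_k$, is a total $Z$-computable function of the symbols already read.
2. There is a $Z$-computable sequence of prefix-free sets $S_k$ with $u_k,v_k\in S_k$.

Condition 2 holds whenever $u_k$ and $v_k$ have a common length computable from $Z$ and $k$.

**Lemma 9 (Switching).** *Let $(u_k,v_k)$ come from a $Z$-switch on $\xi\in\mathcal K(Z)$, and let $(T_k)$ be a $Z$-computable sequence of sets. If $u_k\in T_k$ for infinitely many $k$, then $v_k\in T_k$ for infinitely many $k$.*

*Proof.* Choose $\kappa\in\mathcal K(Z,\xi)$. Put $\omega_k=u_k$ if $\kappa(k)=a$, and $\omega_k=v_k$ otherwise. Then $\omega=\omega_1\omega_2\cdots$ is $(Z,\kappa)$-selected from $\xi$, so $\kappa\in\mathcal K(Z,\omega)$ by Lemma 7.

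Since the $S_k$ are prefix-free, $(Z,\omega)$ computes $D=\{k\mid\omega_k\in T_k\}$. This set is infinite, by Lemma 6 applied to $\kappa$ on the $(Z,\xi)$-computable set $\{k\mid u_k\in T_k\}$. By Lemma 6 again, infinitely many $k\in D$ have $\kappa(k)\ne a$. For these $k$ we have $v_k\in T_k$. ∎

The following property decides between cases (a) and (b).

**Definition 10.** A function $\ell\colon\mathbb N^+\to\mathbb N^+$ is a *bound* for $\mathcal K$ if, for all $\xi\in\mathcal K(\ell)$ and $b\in\Omega$, we have $r_b(\xi,k)\le\ell(k)$ for all but finitely many $k$. The system is *bounded* if it has a bound, and *unbounded* otherwise.

## 4. Unbounded systems and genericity

**Theorem 11.** *Let $\mathcal K$ be unbounded and let $\alpha\in\mathcal K(Z)$. Then $\alpha$ is weakly 1-generic relative to $Z$. If* (C6) *holds, then $\alpha$ is 1-generic relative to $Z$.*

Two lemmas show that a collective remains a collective relative to suitably generic oracles.

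**Lemma 12.** *Let $\mathcal K$ be unbounded, let $\eta\in\mathcal K(W)$, and let $j\colon\mathbb N^+\to\mathbb N^+$ be arbitrary. There is a function $g$ such that $\eta\in\mathcal K(W,g)$ and $g(k)=j(k)$ for infinitely many $k$.*

*Proof.* Let $X$ be a binary sequence coding $(W,\eta)$, and put $\ell(k)=2j(k)+X(k)$. Since $\ell$ is not a bound, there are $\omega\in\mathcal K(\ell)$ and $b$ such that $g(k):=r_b(\omega,k)$ exceeds $j(k)$ infinitely often.

Select the $j(k)$th symbol of the $k$th piece of $\omega$ whenever that piece has one. The result is $\ell$-selected from $\omega$, so it contains $b$ infinitely often. Each such occurrence means that $g(k)=j(k)$. Finally, $\omega\in\mathcal K(W,\eta)$, so (C5) gives $\eta\in\mathcal K(W,\omega)\subset\mathcal K(W,g)$. ∎

**Lemma 13.** *Let $\mathcal K$ be unbounded and let $\alpha\in\mathcal K(Z)$. Every comeager set $\mathcal A\subset\Omega^\infty$ contains some $\gamma$ with $\alpha\in\mathcal K(Z,\gamma)$.*

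*Proof.* Take decreasing dense open sets $\mathcal U_k$ whose intersection lies in $\mathcal A$. Choose nonempty strings $w_k$ such that $[\sigma w_k]\subset\mathcal U_k$ for every $\sigma$ of length $|w_1\cdots w_{k-1}|$. Then $\gamma_1\gamma_2\cdots\in\mathcal A$ whenever $|\gamma_k|=|w_k|$ for all $k$ and $\gamma_k=w_k$ infinitely often.

Let $W=(Z,\alpha,(w_k))$, and choose $\eta\in\mathcal K(W)$. Cut $\eta$ into blocks $B_k$, where $B_k$ is the shortest string ending in $w_k$ followed by $|w_k|$ further symbols. Let $j(k)$ be the position in $B_k$ at which the first occurrence of $w_k$ begins, and take $g$ from Lemma 12.

From $B_k$ select the $|w_k|$ consecutive symbols starting at position $\min\{g(k),\,j(k)+|w_k|\}$. With oracle $(W,g)$, this position is recognized before its symbol is read. The selected sequence $\gamma$ therefore lies in $\mathcal K(W)\cap\mathcal A$. Since $\gamma\in\mathcal K(Z,\alpha)$, (C5) applies. ∎

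*Proof of Theorem 11.* Let $U$ be dense and $Z$-r.e. From $Z$ and $n$, compute a nonempty string $w(n)$ such that $\sigma w(n)$ has a prefix in $U$ for all $\sigma\in\Omega^n$. A sequence $\gamma$ with infinitely many $a$'s determines positions
$$s_0=0,\qquad s_k=s_{k-1}+r_a(\gamma,k)-1+|w(s_{k-1})|.$$
Let $u_k$ be the last, and $v_k$ the first, $|w(s_{k-1})|$ symbols of $\alpha$ on $(s_{k-1},s_k]$.

By Lemma 6, whatever the earlier waiting times are, some value of $r_a(\gamma,k)$ makes $u_k=w(s_{k-1})$. Hence this equality holds infinitely often for comeager many $\gamma$. By Lemma 13, choose such a $\gamma$ with $\alpha\in\mathcal K(Z,\gamma)$. Lemma 9, with oracle $(Z,\gamma)$, gives $v_k=w(s_{k-1})$ for some $k$. Thus $\alpha\in[U]$, which proves the first assertion.

Now assume (C6). Suppose that $U$ is $Z$-r.e., that $\alpha\notin[U]$, and that every prefix of $\alpha$ has an extension in $U$. Put $U$ in normal form. This time let $s_0=0$, and let $s_k$ be the position of the $k$th $a$ in $\gamma$. For comeager many $\gamma$, there are infinitely many $k$ such that $\alpha{\restriction}s_{k-1}$ has an extension of length $s_k$ in $U$. Choose such a $\gamma$ with $\alpha\in\mathcal K(W)$, where $W=(Z,\gamma)$.

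Choose $\beta\in\mathcal K(W,\alpha)$, and let $\alpha_k,\beta_k$ be the parts of $\alpha,\beta$ on $(s_{k-1},s_k]$. By the first assertion, $\beta$ is weakly 1-generic relative to $(W,\alpha)$. Hence
$$I=\{k\mid(\alpha{\restriction}s_{k-1})\beta_k\in U\}$$
is infinite. By (C6), $\xi=\beta\oplus\alpha\in\mathcal K(W)$. Choose $\kappa\in\mathcal K(W,\xi)$. Obtain $\omega$ from $\xi$ by deleting the first symbol of $\beta_k\oplus\alpha_k$ whenever $\kappa(k)=a$. By Lemma 7, $\kappa\in\mathcal K(W,\omega)$.

We select from $\kappa$ with oracle $(W,\omega)$ as follows. From $\kappa{\restriction}(k-1)$, locate the first $k-1$ blocks of $\omega$ and read $\alpha{\restriction}s_{k-1}$ from them. Append the first $s_k-s_{k-1}$ symbols at odd positions of the rest of $\omega$. Select $\kappa(k)$ if the resulting string is in $U$. This rule is total.

The resulting string is $\alpha{\restriction}s_k$ if $\kappa(k)=a$, and $(\alpha{\restriction}s_{k-1})\beta_k$ otherwise. So the rule selects exactly the positions $k\in I$ with $\kappa(k)\ne a$. There are infinitely many of these, because $(W,\xi)$ computes $I$. We have selected a sequence without $a$, contrary to (C3). ∎

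## 5. Bounded systems and random oracles

In Sections 5–7, $\mathcal K$ is bounded. Fix a bound $\ell$. Replacing it by its partial sums, we may assume that it is nondecreasing. The goal of this section is the counterpart of Lemma 13 for Lebesgue measure.

**Theorem 14.** *Let $\mathcal K$ be bounded and let $\alpha\in\mathcal K(Z)$. For every Lebesgue null set $\mathcal N\subset\{0,1\}^\infty$ there is $\rho\notin\mathcal N$ with $\alpha\in\mathcal K(Z,\rho)$.*

### 5.1. Balanced signs

Put $c_i=\#\Omega\cdot\ell(i)$. Write a sequence $\kappa$ as $\kappa_1\kappa_2\cdots$ with $|\kappa_i|=c_i$.

**Lemma 15.** *Let $Z\ge_T\ell$ and $\kappa\in\mathcal K(Z)$. If $(g_i)$ is a $Z$-computable sequence with $g_i\in\Omega^{c_i}$, then $g_i=\kappa_i$ for only finitely many $i$.*

*Proof.* In the $i$th block, compute a set $E_i$ of $\ell(i)$ positions on which $g_i$ is constant. Suppose that $g_i=\kappa_i$ infinitely often. Then there is a symbol $b$ such that $\kappa$ has no $b$ on $E_i$ for infinitely many $i$.

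From each $E_i$, select the symbols up to and including the first $b$, or all symbols if there is no $b$. This gives $\omega\in\mathcal K(\ell)$. Each $E_i$ contributes at most one $b$. If it contributes none, its $\ell(i)$ symbols lie in the $k$th piece of $\omega$ for some $k\le i$, and
$$r_b(\omega,k)>\ell(i)\ge\ell(k).$$
All pieces are finite, so this happens for infinitely many $k$. This contradicts the choice of $\ell$. ∎

Divide $\mathbb N^+$ into consecutive intervals $J_i$, where $\#J_i$ is the number of maps $\Omega^{c_i}\to\{-1,1\}$. List these maps as $e_k$, $k\in J_i$, computably from $\ell$. The *signs of* $\kappa$ are $\varepsilon_k=e_k(\kappa_i)$ for $k\in J_i$. For real sequences we write
$$y_k\approx y'_k\quad\text{if}\quad\lim_{i\to\infty}\frac1{\#J_i}\sum_{k\in J_i}(y_k-y'_k)=0.$$

**Lemma 16.** *Let $Z\ge_T\ell$, and let $(\varepsilon_k)$ be the signs of $\kappa\in\mathcal K(Z)$. Then $\varepsilon_ky_k\approx0$ for every bounded $Z$-computable sequence of rationals $y_k$.*

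*Proof.* The functions $k\mapsto e_k(\sigma)$, for $\sigma\in\Omega^{c_i}$, are orthonormal for the uniform distribution on $J_i$. Let $|y_k|\le C$, and let $\delta>0$ be rational. By Bessel's inequality, at most $C^2/\delta^2$ strings $\sigma$ satisfy
$$\Bigl|\frac1{\#J_i}\sum_{k\in J_i}e_k(\sigma)y_k\Bigr|\ge\delta.$$
The list of these strings is computable from $Z$ and $i$. If $\kappa_i$ were on it infinitely often, then for some fixed $r$ it would be the $r$th entry infinitely often. Lemma 15 excludes this. ∎

### 5.2. Equidistribution of waiting times

Let $m_i$ be the $i$th prime, and put $G(D)=\prod_{i\in D}\mathbb Z_{m_i}$ for $D\subset\mathbb N^+$. Let $w_i=a^{m_i+c_i}$. Cut a collective $\xi$ into blocks $B_i$, where $B_i$ consists of $m_i$ symbols followed by the shortest string ending in $w_i$.

For $0\le t<m_i$, delete the first $t$ symbols of $B_i$, and let $d_i(t)$ be the length of the shortest prefix of the remainder which ends in $w_i$. The *digit sequence* of $\xi$ is the element $x\in G(\mathbb N^+)$ given by $x_i=d_i(0)\bmod m_i$. It is computable from $(\ell,\xi)$. The next lemma says that place selection can translate the digits.

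**Lemma 17.** *Let $Z\ge_T\ell$, let $\xi\in\mathcal K(Z)$ have digit sequence $x$, and let $\kappa\in\mathcal K(Z,\xi)$. If $t\in G(\mathbb N^+)$ is computable from $(Z,\kappa)$, then $\kappa\in\mathcal K(Z,x-t)$.*

*Proof.* If $w_i$ begins within the first $m_i$ positions of $B_i$, then positions $m_i+1,\dots,m_i+c_i$ of $B_i$ all carry $a$. The symbols at these positions, taken over all $i$, form a member of $\mathcal K(Z)$. By Lemma 15 with $g_i=a^{c_i}$, such early occurrences happen only finitely often. Hence, for all large $i$, we have $d_i(t')=d_i(0)-t'$ for every $0\le t'<m_i$.

Represent $t_i$ in $\{0,\dots,m_i-1\}$. In $B_i$, skip $t_i$ symbols, copy symbols until the copied string ends in $w_i$, and skip the rest. The resulting sequence $\omega$ is $(Z,\kappa)$-selected from $\xi$. From $(\ell,\omega)$ we recover the numbers $d_i(t_i)$, and thus all but finitely many coordinates of $x-t$. Lemma 7 gives the result. ∎

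We use the expanders of Margulis and Gabber–Galil in the form of [5, Theorem 8.2]. For every $M\ge1$, join each point of $V=\mathbb Z_M^2$ to its images under
$$s_1(x,y)=(x+2y,y),\qquad s_2(x,y)=(x+2y+1,y),$$
$$s_3(x,y)=(x,y+2x),\qquad s_4(x,y)=(x,y+2x+1)$$
and their inverses. The nontrivial eigenvalues of this 8-regular multigraph are at most $5\sqrt2$. Its edge expansion is therefore at least $(8-5\sqrt2)/2>1/3$. That is, for every $X\subset V$,
$$\min\{\#X,\#(V\setminus X)\}\le3\sum_{r=1}^4\sum_{v\in V}|1_X(v)-1_X(s_rv)|.\tag{2}$$

**Lemma 18.** *Given $M$ and $A\subset V$, one can compute functions $h_1,\dots,h_4\colon V\to\mathbb Q\cap[-3,3]$ such that, for all $v\in V$,*
$$1_A(v)-\frac{\#A}{\#V}=\sum_{r=1}^4\bigl(h_r(v)-h_r(s_rv)\bigr).$$

*Proof.* Call the left side $u$. The right sides with real $|h_r|\le3$ form a compact convex set. If $u$ were outside it, separation would give $\varphi\colon V\to\mathbb R$ with
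$$\sum_vu(v)\varphi(v)>3\sum_r\sum_v|\varphi(v)-\varphi(s_rv)|.$$
Since $\sum_vu(v)=0$, each side is the integral over $\theta\in\mathbb R$ of the same expression with $\varphi$ replaced by the indicator of $\{\varphi>\theta\}$. So the inequality holds for some indicator $1_X$. But $|u|\le1$ and $\sum_vu(v)=0$ give $\sum_{v\in X}u(v)\le\min\{\#X,\#(V\setminus X)\}$, which contradicts (2).

Thus a real solution exists. The constraints are linear with rational coefficients, so a rational solution exists and can be found by search. ∎

Fix a computable partition of $\mathbb N^+$ into infinite sets $H_1,H_2,\dots$.

**Lemma 19.** *Let $Z\ge_T\ell$, and let $\xi\in\mathcal K(Z)$ have digit sequence $x$. For all $Z$-computable sequences of finite sets $D_k\subset H_k$ and $A_k\subset G(D_k)$,*
$$1_{A_k}(x|_{D_k})\approx\frac{\#A_k}{\#G(D_k)}.$$

*Proof.* Write $x^k=x|_{D_k}$. We first show that
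$$h_k(x^k)\approx h_k(x^k-t^k)\tag{3}$$
for all $Z$-computable sequences of elements $t^k\in G(D_k)$ and uniformly bounded functions $h_k\colon G(D_k)\to\mathbb Q$.

Choose $\kappa\in\mathcal K(Z,\xi)$, with signs $\varepsilon_k$. Let $t\in G(\mathbb N^+)$ equal $t^k$ on $D_k$ when $\varepsilon_k=-1$, and let it vanish elsewhere. Put $z_k=h_k((x-t)|_{D_k})$. Checking the two signs gives
$$h_k(x^k)-h_k(x^k-t^k)=2\varepsilon_kz_k-\varepsilon_k\bigl(h_k(x^k)+h_k(x^k-t^k)\bigr).$$
By Lemma 17, $\kappa\in\mathcal K(Z,x-t)$, so the first term on the right is $\approx0$ by Lemma 16. The second is $\approx0$ by Lemma 16 with oracle $(Z,\xi)$. This proves (3), for every $Z\ge_T\ell$ and every $\xi\in\mathcal K(Z)$.

Now choose $\eta\in\mathcal K(Z,\xi)$, with digit sequence $y$, and put $v_k=(x^k,y|_{D_k})$. By (C5), $\xi\in\mathcal K(Z,\eta)$. The Chinese remainder theorem identifies $G(D_k)$ with a cyclic group. Apply Lemma 18 to $A_k\times G(D_k)$, obtaining functions $h_{k,r}$.

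The maps $s_1,s_2$ translate the first coordinate by a function of the second. So (3), applied to $\xi$ with oracle $(Z,\eta)$, gives $h_{k,r}(v_k)\approx h_{k,r}(s_rv_k)$ for $r=1,2$. Applying (3) to $\eta$ with oracle $(Z,\xi)$ gives the same for $r=3,4$. Adding the four relations proves the lemma. ∎

Lemma 19 controls only averages. Comparing two independent collectives yields a statement about a single sequence.

**Lemma 20.** *Theorem 14 holds when $Z\ge_T\ell$.*

*Proof.* Give $G(H_k)$ the uniform product measure. Read $z\in G(H_k)$ as the mixed-radix expansion of a real in $[0,1]$, and let $\pi_k(z)$ be a binary expansion of that real. Then $\pi_k$ preserves measure, and $\pi_k(z)\le_Tz$.

Cover $\pi_k^{-1}(\mathcal N)$ by an open set $\mathcal U_k$ of measure less than $2^{-k}$. Let $W$ compute $Z$ and $\alpha$ and decide which cylinders are contained in each $\mathcal U_k$. Choose $\xi\in\mathcal K(W)$ and $\eta\in\mathcal K(W,\xi)$, with digit sequences $x$ and $y$. By (C5), $\xi\in\mathcal K(W,\eta)$.

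Suppose that $x|_{H_k}$ and $y|_{H_k}$ belong to $\mathcal U_k$ for every $k$. Let $f_x(k)$ be the least $n$ such that the first $n$ coordinates of $x|_{H_k}$ determine a cylinder inside $\mathcal U_k$. Define $f_y(k)$ likewise.

Let $D_k$ consist of the first $f_y(k)$ elements of $H_k$. Let $A_k$ consist of the elements of $G(D_k)$ whose cylinders lie in $\mathcal U_k$. These sets are $(W,\eta)$-computable, and $\#A_k/\#G(D_k)<2^{-k}$. By Lemma 19, the indicator of $f_x(k)\le f_y(k)$ is $\approx0$. By symmetry, so is the indicator of $f_y(k)\le f_x(k)$. This is impossible, because their sum is at least $1$.

Hence one of the two sequences, say $x$, has $\rho:=\pi_k(x|_{H_k})\notin\mathcal N$ for some $k$. Since $\xi\in\mathcal K(Z,\alpha)$, (C5) gives $\alpha\in\mathcal K(Z,\xi)\subset\mathcal K(Z,\rho)$. ∎

### 5.3. Sampling from an arbitrary sequence

For $n\ge2$ and $k\ge1$, put $D=4^kn^2\,\#\Omega$ and $N(n,k)=n^D$. Index the positions of a string $y$ of length $N(n,k)$ lexicographically by $\{1,\dots,n\}^D$.

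An *$(n,k)$-sample* of $y$ is drawn as follows. Choose $d\in\{0,\dots,D-1\}$ and then $v\in\{1,\dots,n\}^d$ uniformly. For each $i=1,\dots,n$, independently choose a uniform position whose index extends $vi$. The sample is the string of symbols at these $n$ increasing positions.

Given block lengths $n_1,n_2,\dots$, call a measure on $\Omega^\infty$ *piecewise Bernoulli* if finitely many initial blocks are fixed strings, all later symbols are independent, and those in the $k$th block have a common distribution $Q_k$.

**Lemma 21.** *Let $y_k$ be arbitrary strings of lengths $N(n_k,k)$, and let $\gamma_k$ be independent $(n_k,k)$-samples of them. If a Borel set $\mathcal A$ is null for every piecewise Bernoulli measure with block lengths $n_k$, then almost surely $\gamma_1\gamma_2\cdots\notin\mathcal A$.*

*Proof.* Fix $k$ and write $n=n_k$. Let $Q_v$ be the frequency vector of $y_k$ on the positions extending $v$. Since $Q_v$ is the mean of $Q_{v1},\dots,Q_{vn}$,
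$$\frac1n\sum_i\|Q_{vi}-Q_v\|_2^2=\frac1n\sum_i\|Q_{vi}\|_2^2-\|Q_v\|_2^2.$$
Averaged over $v$ and $d$, the right side telescopes to at most $1/D$.

Given $v$, the sample has law $Q_{v1}\times\dots\times Q_{vn}$. Its total variation distance from $Q_v^n$ is at most $\sum_i\|Q_{vi}-Q_v\|$. By the Cauchy–Schwarz inequality, the mean of this sum is at most $n\sqrt{\#\Omega/D}=2^{-k}$. So the law $\mu_k$ of $\gamma_k$ is within $2^{-k}$ of a finite mixture $\nu_k$ of measures $Q^n$.

For every $K$, the measure $\mu_1\times\dots\times\mu_K\times\nu_{K+1}\times\cdots$ is a mixture of piecewise Bernoulli measures, so it vanishes on $\mathcal A$. It is within $2^{-K}$ of $\prod_k\mu_k$. Let $K\to\infty$. ∎

We draw the samples from fair bits $\rho$ by rejection sampling. Suppose that $(n_k)$ is computable and that the $y_k$ are disjoint segments of a sequence $\eta$, in increasing order and at computable places. Then for almost every $\rho$ the sequence $\gamma=\gamma_1\gamma_2\cdots$ is defined and is $\rho$-selected from $\eta$.

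*Proof of Theorem 14.* We may assume that $\mathcal N$ is Borel. Order $\Omega$, and let $\Phi$ be von Neumann's extractor [13]. It cuts its input into pairs, ignores pairs of equal symbols, and outputs $0$ for an increasing pair and $1$ for a decreasing pair. Let $\mathcal A$ be the set of $\gamma$ for which $\Phi(\gamma)$ is infinite and lies in $\mathcal N$.

This set is null for every piecewise Bernoulli measure with all $n_k=2$. Indeed, given the unordered pairs, all but finitely many output bits are independent and fair.

Let $W=(Z,\alpha,\ell)$, and choose $\eta\in\mathcal K(W)$. By Lemmas 20 and 21, there is $\rho'$ such that $\eta\in\mathcal K(W,\rho')$ and the sequence $\gamma$ sampled from $\eta$ with $\rho'$ lies outside $\mathcal A$. By (C4), $\gamma\in\mathcal K(W)$.

Infinitely many pairs of $\gamma$ begin with $a$, and their second members form a collective. Hence $\rho=\Phi(\gamma)$ is infinite, and so $\rho\notin\mathcal N$. Finally, (C5) gives $\alpha\in\mathcal K(Z,\gamma)\subset\mathcal K(Z,\rho)$. ∎

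## 6. The law of large numbers

We now prove Theorem 2. The plan is to establish convergence for samples of a collective, and then to transfer it to the collective by switching.

Divide $\mathbb N^+$ computably into consecutive intervals $I_k$ of lengths $L_k\ge1$ such that, with $n_k=L_k+L_{k+1}$,
$$L_k\ge k(L_1+\dots+L_{k-1}),\qquad L_{k+2}\ge N(n_k,k).$$
In particular $L_k\ge k!$. Given $\alpha\in\Omega^\infty$, let $\gamma_k$ be an $(n_k,k)$-sample of the first $N(n_k,k)$ symbols of $\alpha$ on $I_{k+2}$, drawn with fair bits $\rho$. Call the first $L_k$ symbols of $\gamma_k$ its *head* and the rest its *body*. Let $p_k$ be the frequency vector of the head.

For a sequence of boxes $\mathbf O=(O_j)$, put $k_0=0$, and let $k_j$ be the least $k>k_{j-1}$ with $p_k\in O_j$. We say that $\mathbf O$ is *realized* if all $k_j$ exist. In that case let $\tau_j$ be the body of $\gamma_{k_j}$, which has length at least $j$, and put $\zeta=\tau_1(1)\tau_2(1)\cdots$.

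**Lemma 22.** *Fix $\alpha$ and $\mathbf O$. Each of the following holds for almost every $\rho$.*

(i) $\max_{L_k\le n\le n_k}\|\operatorname{fr}(\gamma_k{\restriction}n)-p_k\|\to0$.

(ii) *If $\mathbf O$ is realized, then $\|\operatorname{fr}(\tau_j{\restriction}\lceil j/2\rceil)-p_{k_j}\|\to0$.*

(iii) *If $O_j=\{Q\mid Q(b)<2^{-j}\}$ for all $j$ and $\mathbf O$ is realized, then $b$ occurs only finitely often in $\zeta$.*

(iv) *If the $O_j$ have diameters at most $2^{-j}$ and contain a common positive $P$, and $\mathbf O$ is realized, then $\zeta$ avoids a $\lambda_P$-null set fixed in advance.*

*Proof.* We may take the null set in (iv) to be Borel. By Lemma 21, it suffices to argue under a piecewise Bernoulli measure. Hoeffding's inequality and the Borel–Cantelli lemma show that almost surely, for all large $k$,
$$\|\operatorname{fr}(\gamma_k{\restriction}n)-Q_k\|\le n^{-1/3}\qquad(L_k\le n\le n_k).$$
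This gives (i), and also $\sum_k\|p_k-Q_k\|<\infty$.

Condition on all the heads, which determine the $k_j$. Apart from the finitely many fixed blocks, the symbols of the $\tau_j$ remain independent, with distributions $Q_{k_j}$. Now (ii) follows from Hoeffding's inequality. In (iii) we have $\sum_jQ_{k_j}(b)<\infty$, and the Borel–Cantelli lemma applies.

In (iv) we have $\sum_j\|Q_{k_j}-P\|<\infty$. The conditional law of $\zeta$ is therefore a limit in total variation of product measures with all but finitely many factors equal to $P$. As $P$ is positive, these measures are absolutely continuous with respect to $\lambda_P$, and so is their limit. ∎

Call $\rho$ *good for* $\alpha$ if the samples are defined and (i)–(iii) hold for all computable $\mathbf O$. Almost every $\rho$ is good for $\alpha$.

**Lemma 23.** *If $\rho$ is good for $\alpha$ and $\alpha\in\mathcal K(\rho)$, then $p_k$ converges to a positive $P$, and $\alpha$ has limiting frequencies $P$.*

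*Proof.* By (C4), $\gamma=\gamma_1\gamma_2\cdots$ is a collective. Suppose that
$$\liminf_kp_k(b)<q<q'<\limsup_kp_k(b)$$
for some $b$ and rationals $q,q'$. Let $O_j=\{Q\mid Q(b)>q'\}$ for odd $j$ and $O_j=\{Q\mid Q(b)<q\}$ for even $j$. Then $\mathbf O$ is realized.

Cut $\gamma$ after each $\gamma_{k_{2i}}$, and put $u_i=\tau_{2i-1}{\restriction}i$ and $v_i=\tau_{2i}{\restriction}i$. Each head is read before its body, so this is a computable switch. By (ii), for all large $i$ the frequency of $b$ is above $(q+q')/2$ in $u_i$ and below it in $v_i$. This contradicts Lemma 9. Hence $p_k$ converges to some $P$.

If $P(b)=0$, the boxes in (iii) are realized. Then $\zeta$ is a collective with finitely many $b$'s, contrary to Lemma 6. So $P$ is positive.

Let $O$ be a box containing $P$. Let $T_k$ be the set of strings of length $n_k$ having a prefix of length at least $L_k$ with frequency vector outside $O$. By (i), $\gamma_k\in T_k$ for only finitely many $k$.

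Let $X_k$ be the part of $\alpha$ on $I_k\cup I_{k+1}$. As $k$ runs through one residue class modulo $3$, the pairs $(X_k,\gamma_k)$ come from a $\rho$-switch on $\alpha$, whose blocks end at the ends of the intervals $I_{k+2}$. Applying Lemma 9 to each class, we find that $X_k\in T_k$ for only finitely many $k$.

For $n\in I_{k+1}$, the string $\alpha{\restriction}n$ consists of at most $L_k/k$ symbols followed by a prefix of $X_k$ of length at least $L_k$. Since $O$ can be arbitrarily small, $\operatorname{fr}(\alpha{\restriction}n)\to P$. ∎

*Proof of Theorem 2.* The cases exclude each other, because weakly 1-generic sequences have no limiting frequencies. If $\mathcal K$ is unbounded, Theorem 11 gives (b).

Let $\mathcal K$ be bounded, and let $\alpha\in\mathcal K(Z)$. By Theorem 14 there is a good $\rho$ with $\alpha\in\mathcal K(Z,\rho)$. By Lemma 23, $\alpha$ has positive limiting frequencies $P$.

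If a total $Z$-computable $f$ selects an infinite sequence from $\alpha$, that sequence is a collective too, so it has limiting frequencies $P'$. Suppose that $P'(b)<q<q'<P(b)$ with $q,q'$ rational. Select every symbol until the frequency of $b$ among all selected symbols exceeds $q'$. Then follow $f$ until it falls below $q$, and repeat. Every phase ends, so we obtain a collective without limiting frequencies. This is impossible, and hence $P'=P$. ∎

## 7. Martin-Löf randomness

In this section $\mathcal K$ is bounded and satisfies (C6). Then all collectives have the same limiting frequencies $P$. Indeed, given collectives $\alpha$ and $\alpha'$, choose $\beta\in\mathcal K(\alpha,\alpha')$. Both $\alpha$ and $\beta$ are selected from the collective $\beta\oplus\alpha$, so they have the same limits by Theorem 2. The same holds for $\alpha'$ and $\beta$.

The proof of Theorem 3 needs a supply of collectives which are typical for $\lambda_P$.

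**Lemma 24.** *For every oracle $W$, the set $\mathcal K(W)$ is not $\lambda_P$-null.*

*Proof.* Let $\mathcal N$ be $\lambda_P$-null. Choose boxes $O_j\ni P$ of diameters at most $2^{-j}$, and choose $\alpha\in\mathcal K(W,\mathbf O)$. By Theorem 14, there is $\rho$ with $\alpha\in\mathcal K(W,\mathbf O,\rho)$ which is good for $\alpha$ and satisfies Lemma 22(iv) for $\mathcal N$. By Lemma 23, $p_k\to P$, so $\mathbf O$ is realized. Then $\zeta\notin\mathcal N$, and $\zeta\in\mathcal K(W)$ by (C4). ∎

*Proof of Theorem 3.* Case (b) is the unbounded case and is covered by Theorem 11. In case (a) the system is bounded, and $P$ is as above. Uniqueness follows from the law of large numbers for $\mathrm{ML}_P$ [18, Section 5.2].

Suppose that $\alpha\in\mathcal K(Z)$ fails a Martin-Löf $P$-test $(C_n)$ relative to $Z$. We first make the test cover all suffixes of $\alpha$, in the spirit of Kučera [7]. Choose an integer $c$ with $2^{-c}\le\min_bP(b)/(2\,\#\Omega)$. Let $U_k$ be the set of strings $\tau$ such that, for some $\sigma$, the string $\sigma\tau$ has a prefix in $C_{k+1+c|\sigma|}$. Every suffix of $\alpha$ lies in $[U_k]$, and
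$$\lambda_P([U_k])\le\sum_{\sigma\in\Omega^*}\frac{2^{-k-1-c|\sigma|}}{\lambda_P([\sigma])}\le2^{-k}.$$
Put the $U_k$ in normal form. Cut $\alpha=\alpha_1\alpha_2\cdots$, where $\alpha_k$ is the shortest prefix of the remaining suffix which belongs to $U_k$. It is nonempty, since $\lambda_P([U_k])<1$.

Cut any sequence $\beta$ into blocks with $|\beta_k|=|\alpha_k|$. By the Borel–Cantelli lemma, $\lambda_P$-almost every $\beta$ satisfies
$$\beta_k\notin U_k\ \text{ and }\ \beta_k^-\notin U_k\quad\text{for all large }k.\tag{4}$$
By Lemma 24 we can choose such a $\beta$ in $\mathcal K(Z,\alpha)$. By (C6), $\xi=\beta\oplus\alpha\in\mathcal K(Z)$.

The ends of the blocks $B_k=\beta_k\oplus\alpha_k$ can be recognized with oracle $Z$ while $\xi$ is read. For a nonempty string $u$, let $\operatorname{tr}(u)$ be its subsequence at the positions having the same parity as $|u|$. Let $S_k$ be the set of prefix-minimal nonempty strings $u$ with $\operatorname{tr}(u)\in U_k$. These sets are prefix-free and $Z$-computable.

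We have $\operatorname{tr}(B_k)=\operatorname{tr}(B_k^-)=\alpha_k\in U_k$. So $B_k$ has a prefix $u_k\in S_k$, and $B_k^-$ has a prefix $v_k\in S_k$. This defines a $Z$-switch on $\xi$.

Let $u$ be a nonempty proper prefix of $B_k$ or of $B_k^-$. Then $\operatorname{tr}(u)$ is a proper prefix of $\alpha_k$, a prefix of $\beta_k$, or a prefix of $\beta_k^-$. For large $k$ none of these is in $U_k$, by the minimality of $\alpha_k$, by (4), and by closure under extension. Hence $u_k=B_k$ and $v_k=B_k^-$ for all large $k$.

Thus $u_k$ eventually has even length, while $v_k$ eventually has odd length. This contradicts Lemma 9, and therefore $\alpha\in\mathrm{ML}_P(Z)$. ∎

## 8. Models of the axioms

*Proof of Proposition 4.* Let $P$ be positive. The set $\mathrm{ML}_P(Z)$ has measure one, its members have limiting frequencies $P$, and it is closed under $Z$-selection. These facts are proved in [18, Sections 4, 5.2 and 5.4], and the proofs relativize. This gives (C1), (C3) and (C4), and (C2) is clear.

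When $Z$ computes $P$, statement (1) for $\mathrm{ML}_P$ is the relativized van Lambalgen's Theorem; see [18, Section 8]. For general $P$, let $\hat P$ list the binary digits of the irrational values $P(b)$. Then $\hat P$ computes $P$, so it suffices to show that $\mathrm{ML}_P(Z)=\mathrm{ML}_P(Z,\hat P)$ for all $Z$. This is due to Kjos-Hanssen [6] in the binary unrelativized case, and we recall his argument.

By Hoeffding's inequality there are computable rationals $\delta(n,s)$, tending to $0$ as $s\to\infty$, with the following property. Outside a set of $\lambda_P$-measure $2^{-n-1}$, every sequence $\gamma$ satisfies $\|\operatorname{fr}(\gamma{\restriction}s)-P\|<\delta(n,s)$ for all $s\ge1$.

Let $(C_n)$ be a test relative to $(Z,\hat P)$. Given a nonempty $\tau$, run the enumeration of $C_{n+1}$, answering a query to $\hat P$ only if the requested digit is the same for all $Q$ with $\|\operatorname{fr}(\tau)-Q\|<\delta(n,|\tau|)$. Put $\tau$ into $C'_n$ if one of its prefixes is enumerated. Outside the exceptional set all answers are correct, so $(C'_n)$ is a $P$-test relative to $Z$. A sequence with limiting frequencies $P$ eventually supplies every digit. If it fails $(C_n)$, it therefore fails $(C'_n)$. This proves the equality.

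For case (b), let $\mathcal G(Z)$ consist of the sequences meeting every dense set of strings which is arithmetical in $Z$. Conditions (C1)–(C3) are immediate, and (1) is the product theorem for Cohen forcing; see [20].

To check (C4), let a total $Z$-computable $f$ select an infinite sequence from $\alpha\in\mathcal G(Z)$. Let $F$ be the set of strings having no extension on which $f$ says YES. No prefix of $\alpha$ is in $F$, so by genericity some prefix $\sigma$ has no extension in $F$. Above $\sigma$, the selected string can always be prolonged by any prescribed string. For each dense set $U$ arithmetical in $Z$, the strings from which $f$ selects an extension of a member of $U$ are therefore dense above $\sigma$. So $\alpha$ has such a prefix, and the selected sequence belongs to $\mathcal G(Z)$. ∎

Simple examples show the role of the last four axioms.

- The assignment $\mathcal K(Z)=\Omega^\infty$ satisfies everything except (C3).
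- Martin-Löf randomness for a fixed computable product measure on $\{0,1\}^\infty$, with bias alternating between $1/3$ and $2/3$ on rapidly growing intervals, satisfies (C1)–(C3) and (C5). Its members have no limiting frequencies and are not generic.
- The union $\mathrm{ML}_P(Z)\cup\mathcal G(Z)$ satisfies (C1)–(C4), but neither alternative of Theorem 2.
- The union of the sets $\mathrm{ML}_P(Z)$ over all computable positive $P$ satisfies (C1)–(C5), by [18, Section 8]. So (C6) is needed to obtain a single $P$.

## 9. Concluding remarks

For a finite set of outcomes, axioms (C1)–(C6) leave only measure and category. Once a single collective is known not to be generic, both the existence of the probability space and Tadaki's thesis follow from them.

Three questions remain. First, we have not determined how much randomness follows in case (a) without (C6). Second, we have not identified the maximal systems in case (b). Third, our proofs use the finiteness of $\Omega$. For a countably infinite set of outcomes, an analogous theorem would also have to derive the countable additivity of limiting frequencies.
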